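# The Price of Unnormalized Rows: Tight Rates for the Maximum Residual Kaczmarz Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the equations of a linear system leaves the Kaczmarz projections unchanged, but it changes the rows chosen by the maximum residual rule. When the row norms vary by a factor $R$, the analysis of Nutini et al. [arXiv:1612.07838] loses up to a factor $R^2$. We determine the true price. We prove a multi-step bound that pays one logarithmic factor for each gap between groups of row norms, and show that it is tight up to a constant for every fixed number of groups. For $m$ fixed independent hyperplanes that are generic for a connected orthogonality graph, the worst scaling costs $(\log R)^{m-2}$, and we compute the leading constant exactly. When $m$ may grow, the worst power of $R$ is 1 if the orthogonality graph is a forest, and it is 2 already on chains of triangles. The upper bound extends to linear inequalities and to Gauss–Southwell coordinate descent.

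## 1 Greedy Kaczmarz Methods and Row Scaling

The Kaczmarz method solves a consistent system $Ax=b$ by projecting onto one equation at a time. Two greedy ways to choose the equation go back at least to Agmon (1954). The *maximum residual* (MR) rule takes the largest $|a_i^Tx-b_i|$. The *maximum distance* (MD) rule first divides each residual by $\|a_i\|$. Thus MD sees only the hyperplanes, while MR also depends on the units in which each equation is written.

Nutini et al. (2016) gave linear rates for both rules. Let $R$ be the ratio of the largest row norm to the smallest. For independent rows, their one-step MR bound needs at least order $R^2$ iterations to reduce the error by a constant factor. This can be very large: one of their test problems multiplies some of the rows by $10^4$. They improve the bound using the star subgraphs of the *orthogonality graph*, which joins two rows when they are not orthogonal. The improvement disappears as soon as two rows of maximal norm are adjacent.

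In this work we ask *how much a bad scaling of the equations can actually slow the MR rule down*.

Later refinements, such as that of Haddock and Ma (2021), still bound one step at a time and divide by the squared norm of the selected row. Two other works are closer to our question. Frommer and Szyld (2023) analyze weighted greedy rules for H-matrices in weighted $\ell_1$-norms, and we use their argument in Theorem 6(a). Güntürk and Thao (2023) show that, for any sequence of projections onto a fixed finite family of subspaces of $\mathbb R^n$, the sorted step lengths decay root-exponentially. An MR step has length at least a constant times $1/R$ times the error. Their result therefore already implies some polylogarithmic bound in $R$ for fixed hyperplanes. We obtain the sharp exponent and constant, together with a tight bound governed by the number of different scales instead of the number of rows. Grouping rows into layers by weight is an idea familiar from the layered least squares method of Vavasis and Ye (1996).

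Section 2 fixes notation. Section 3 gives the layered bound and shows that it is tight. Section 4 gives the exact asymptotics for fixed hyperplanes. Section 5 extends the star bound to adjacent heavy rows and finds the worst power of $R$ with and without cycles. Section 6 treats approximate rules, coordinate descent and inequalities. The proofs are in the appendices.

## 2 Problem Setting

Let $A$ have $m$ non-zero rows $a_i^T$. Put $w_i=\|a_i\|$, $u_i=a_i/w_i$ and $R=\max_i w_i/\min_i w_i$. The matrix with rows $u_i^T$ is $\bar A$, and a set used as a subscript selects rows.

Let $x^*$ be the solution closest to $x^0$. The error $e^k=x^k-x^*$ lies in the row space of $A$, and the MR iteration is
$$e^{k+1}=e^k-(u_{i_k}^Te^k)\,u_{i_k},\qquad i_k\in\operatorname*{argmax}_i\; w_i\,|u_i^Te^k|.$$
Ties are broken arbitrarily. We write $\rho_k=\|Ae^k\|_\infty$ for the largest residual and $\delta_k=\rho_k/w_{i_k}$ for the step length. Then $\|e^{k+1}\|^2=\|e^k\|^2-\delta_k^2$.

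For $p\in\{2,\infty\}$, let $\sigma(M,p)$ be the largest $\sigma$ such that $\|Me\|_p\ge\sigma\|e\|$ on the row space of $M$. We abbreviate $\bar\sigma=\sigma(\bar A,\infty)$, and note that $\bar\sigma^2\ge\sigma(\bar A,2)^2/m$.

We measure the *cost* of MR in iterations per unit of progress:
$$X_k=\log\frac{\|e^0\|^2}{\|e^k\|^2},\qquad \tau(A)=\sup_{\text{runs}}\ \limsup_{k\to\infty}\frac{k}{X_k}.$$
A run that reaches $x^*$ has cost zero. In these terms, Nutini et al. (2016) show that MD has cost at most $\bar\sigma^{-2}$, and that
$$\tau(A)\le\frac{\max_i w_i^2}{\sigma(A,\infty)^2}\le\frac{R^2}{\bar\sigma^2}.\tag{1}$$
For independent rows the middle expression is at least $R^2$. To see this, take $e$ orthogonal to every row except the lightest.

## 3 Layered Analysis

### 3.1 Layered Maximum Residual Bound

A step on a heavy row may barely reduce $\|e\|$. We will measure each step in a norm adapted to its row, in which it makes substantial progress.

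A *layering* consists of numbers $v_1\ge\dots\ge v_h>0$ and an assignment of each row to a layer $\ell(i)\in\{1,\dots,h\}$, with no layer empty and $w_i\le v_{\ell(i)}$. Its *gaps* are $R_l=v_l/v_{l+1}$ for $l<h$. Let $H_l=\{i:\ell(i)\le l\}$, and let $\Pi_l$ be the orthogonal projection onto the span of these rows. With $v_{h+1}=0$, define
$$E_l(e)=\|\Pi_le\|^2,\qquad V_l(e)=\sum_{j=l}^h\,(v_j^2-v_{j+1}^2)\,E_j(e).$$
Let $\mu\in(0,1)$ be any constant such that
$$\mu^2\,V_1(e)\le\|Ae\|_\infty^2\quad\text{on the row space of }A,\tag{2}$$
and put $\gamma=-\log(1-\mu^2)$.

**Theorem 1.** *Every MR run satisfies, for all $k\geq 0$,*
$$\|e^k\|^2\le(1-\mu^2)^{(k+1)/\Gamma-1}\,\|e^0\|^2,$$
*where*
$$\Gamma=\prod_{l=1}^{h-1}\Gamma_l,\qquad \Gamma_l=1+\frac{\log\left(1+\mu^2(R_l^2-1)\right)}{\gamma}.$$
*In particular, $\tau(A)\le\Gamma/\gamma\le\Gamma/\mu^2$.*

With one layer this is (1). In general $\Gamma_l\le\min\{R_l^2,\ 1+2\mu^{-2}\log R_l\}$. Thus a gap is charged quadratically only until it reaches about $1/\mu$, and logarithmically after that.

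### 3.2 The Layered Hoffman Constant

The constant $\mu$ does not deteriorate as the gaps grow.

**Lemma 2.** *Let $\kappa\ge1$.*

*(a) Let $B$ be a set of independent rows such that $B\cap H_l$ and $H_l$ have the same span for every $l$. If $w_i\ge v_{\ell(i)}/\kappa$ for all $i\in B$, then (2) holds with $\mu=\sigma(\bar A_B,\infty)/\kappa$.*

*(b) If $w_i\ge v_{\ell(i)}/\kappa$ for all $i$, then (2) holds with $\mu^{-2}=\kappa^2\sum_l\sigma(\bar A_{H_l},\infty)^{-2}$.*

For independent rows, with one layer for each distinct norm, we get exactly the MD constant $\mu=\bar\sigma$. For example, if the norms take only two values, then
$$\tau(A)\le\frac1{\bar\sigma^2}\left(1+\frac{\log(1+\bar\sigma^2(R^2-1))}{\bar\sigma^2}\right).\tag{3}$$
In contrast, the rule of Strohmer and Vershynin (2009) really does pay $R^2$ on such systems. It draws the lightest row with probability at most $R^{-2}$, and until it does, the error component orthogonal to the other rows cannot change.

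For an arbitrary matrix of rank $d\ge3$, let $\sigma_*$ be the minimum of $\sigma(\bar A_B,\infty)$ over row bases $B$. In Appendix A we show that
$$\tau(A)\le\frac2{\sigma_*^2}\left(1+\frac{2\log R}{(d-2)\,\sigma_*^2}\right)^{d-2}.\tag{4}$$

### 3.3 Tightness

Theorem 1 has the right joint dependence on the conditioning and on every gap.

**Theorem 3.** *Let $h\ge1$, let $0<\sigma\le(56h)^{-1/2}$, and let $v_1,\dots,v_h$ have gaps $R_l\ge2000$. Consider all matrices with independent rows, with $\bar\sigma\ge\sigma$, and with row norms in $\bigcup_l[v_l/40,\,v_l]$. Over this class,*
$$\sup_A\tau(A)=\Theta\left(\frac1{\sigma^{2h}}\prod_{l=1}^{h-1}\log\left(1+\sigma^2R_l^2\right)\right),$$
*where the implied constants depend only on $h$.*

The lower bound is proved in Appendix B and uses only $2h$ rows.

## 4 Exact Asymptotics for Fixed Hyperplanes

We now fix $\bar A$, with $m\ge3$ independent rows, and let an adversary choose the scaling:
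$$\tau^*(R)=\sup_{w\in[1,R]^m}\tau\big(\operatorname{diag}(w)\bar A\big).$$
For an ordering $\pi$ of the rows, let $L^\pi$ be the lower-triangular Cholesky factor of the reordered Gram matrix $\bar A\bar A^T$. Call $\pi$ *linked* if every subdiagonal entry $L^\pi_{j+1,j}$ is non-zero.

**Theorem 4.** *As $R\to\infty$,*
$$\tau^*(R)=\big(K+o(1)\big)\left(\frac{\log R}{m-2}\right)^{m-2},\qquad K=\max_{\pi\ \mathrm{linked}}\ \prod_{j=2}^m\frac{1}{-\log\left(1-(L^\pi_{jj})^2\right)},$$
*where $K=0$ if there is no linked ordering.*

For the scaling constructed in Appendix C, the lower bound holds from every starting point outside one hyperplane. Since $-\log(1-t)\ge t$, we always have $K\le1/\det(\bar A\bar A^T)$.

Call $\bar A$ *obtuse* if, after changing the signs of some rows, $u_i^Tu_j\le0$ for all $i\ne j$. This holds whenever the orthogonality graph is a forest, because the signs can be chosen by working outwards from a root of each tree. We show in Appendix C that $K>0$ for every obtuse system with a connected graph. The same holds for almost every Gram matrix with any given connected graph.

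### Example: Chain-Structured $A$

Let $u_i^Tx=(x_i-x_{i+1})/\sqrt2$ for $i=1,\dots,m$. In a linked ordering, the first $j$ rows form a subpath, whose Gram determinant is $(j+1)/2^j$. Hence $L_{jj}^2=(j+1)/(2j)$ and
$$K=\prod_{j=2}^m\frac1{\log\left(2j/(j-1)\right)}.$$
For $m=3$ the worst scaling costs asymptotically $\log R/(\log4\,\log3)\approx0.66\log R$. With norms $(10^4,10^4,1)$, the bound (1) and the star bound both exceed $10^8$. Here $\bar\sigma^2=1/10$, so (3) gives $\tau(A)<1700$.

## 5 Using the Orthogonality Graph

### 5.1 Stars of Clusters

In (3), the logarithm is multiplied by a second factor $\bar\sigma^{-2}$. If the heavy rows form small clusters, this factor can be replaced by a local one.

Fix a threshold $v$ with $\min_iw_i\le v<\max_iw_i$. Call row $i$ *light* if $w_i\le v$, and *heavy* otherwise. A *cluster* is a connected component of the graph induced by the heavy rows. Write $C\sim i$ if the cluster $C$ contains a neighbour of $i$.

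Apply Theorem 1 to each $A_C$, with any layering. Let $\Gamma_C$ and $\tau_C$ be the resulting values of $\Gamma$ and $\Gamma/\gamma$. For a cluster of one row, take $\Gamma_C=1$ and $\tau_C=0$. Put
$$T_C=\Gamma_C+2\tau_C\log\frac{2R}{\sigma(\bar A_C,\infty)}.$$

**Theorem 5.** *For $A$ of any rank,*
$$\tau(A)\le\frac{v^2}{\sigma(A,\infty)^2}\,\max_{i\ \mathrm{light}}\Big(1+\sum_{C\sim i}T_C\Big)+\sum_C\tau_C.$$

If no two heavy rows are adjacent, the factor in parentheses is the size of a star with a light centre and heavy leaves. This is the factor that the star bound of Nutini et al. (2016) gives for very heavy leaves. Theorem 5 lets each leaf be a whole cluster.

For example, suppose the norms are $1$ and $R$, the degrees are at most $g$, and the constants $\sigma(\bar A_C,\infty)$ are bounded below. Then
$$\tau(A)=O\big((g+1)\,\bar\sigma^{-2}\log(2R)+m\big).$$

### 5.2 Forests and Cycles

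When the number of scales grows with $R$, the logarithms can multiply to a power of $R$. The worst power depends on the graph.

**Theorem 6.** *(a) If the rows are independent and obtuse, then $\tau(A)\le R/(2\bar\sigma^2)$.*

*(b) For each $\varepsilon>0$ there is a family of matrices with independent rows, $R\to\infty$, $m\le\log R$ and $\sigma(\bar A,2)$ bounded below, whose orthogonality graphs are paths and which satisfy $\tau(A)\ge R^{1-\varepsilon}$.*

*(c) If the paths in (b) are replaced by chains of triangles with maximum degree 4, there is such a family with $\tau(A)\ge R^{2-\varepsilon}$.*

On both families MD has cost $O(\log R)$. So the exponent 2 in (1) cannot be lowered uniformly over well-conditioned banded systems, while on forests the correct exponent is 1.

## 6 Approximate Rules, Coordinate Descent and Inequalities

Appendix F verifies three extensions of Theorem 1.

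**Approximate rules.** If the selected residual is at least $(1-\epsilon)\rho_k$ in absolute value, the theorem holds with $(1-\epsilon)\mu$ in place of $\mu$.

**Coordinate descent.** Let $f$ be differentiable, with $\nabla_if$ being $w_i^2$-Lipschitz in coordinate $i$. Let $f$ be $\mu_L$-strongly convex in the norm $\sum_iw_i|x_i|$. The Gauss–Southwell–Lipschitz rule of Nutini et al. (2015) has rate $1-\mu_L$, but it requires the constants $w_i$.

Suppose $h\geq 2$ and $v_{\ell(i)}/\kappa\le w_i\le v_{\ell(i)}$. Then the plain Gauss–Southwell rule with exact coordinate minimization, which requires no constants, satisfies
$$f(x^k)-f^*\le(1-\mu^2)^{(k+1)/\Gamma-1}\big(f(x^0)-f^*\big),\qquad\mu^2=\frac{\mu_L}{h\kappa^2}.$$

**Inequalities.** Consider a feasible system of equalities and inequalities, where MR selects the largest violation. Theorem 1 holds for the distance to the feasible set, with $\Gamma_l=1+2\gamma^{-1}\log R_l$. Here $\mu$ is as in Lemma 2(b), using the $\ell_\infty$ Hoffman (1952) constants of the normalized subsystems $H_l$.

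## 7 Discussion

The price of leaving rows unnormalized depends on how many scales are present as well as on their range. A fixed number of scales costs only a polylogarithmic factor, however far apart they are. Many graded scales can cost nearly $R^2$. This is most relevant when normalization is unavailable, as in coordinate descent with unknown Lipschitz constants.

Two cases of the exact asymptotics remain open. We do not know whether exact cancellations can leave a connected system with no linked ordering. For such a system Theorem 4 would give only $o((\log R)^{m-2})$. For dependent rows, we have the upper bound (4) but no formula for the leading constant.

# Appendix

## A Layered Analysis

### Proof of Theorem 1

Assume $e^k\ne0$, and consider the steps $t=0,\dots,k-1$. Write $\ell_t=\ell(i_t)$ and $V_l^t=V_l(e^t)$. We use three facts.

**(F1)** Step $t$ lowers each $E_j$ with $j\ge\ell_t$ by the same amount $\delta_t^2$, because $u_{i_t}$ lies in the range of $\Pi_j$. It therefore lowers $V_j$ by $v_j^2\delta_t^2$ for these $j$.

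**(F2)** We have $V_{l+1}\le V_l\le R_l^2V_{l+1}$. Indeed, $V_l-V_{l+1}=(v_l^2-v_{l+1}^2)E_l$, and $V_{l+1}\ge v_{l+1}^2E_l$ because $E_j$ increases with $j$.

**(F3)** We have $v_{\ell_t}^2\delta_t^2\ge\rho_t^2\ge\mu^2V_1^t\ge\mu^2V_{\ell_t}^t$.

Define
$$D_j(t)=\log\frac{V_j^t}{V_j^{t+1}},\qquad P_l=\sum_{t<k}D_{\max(l,\ell_t)}(t).$$
Since $V_h=v_h^2\|e\|^2$, we have $P_h=X_k$. Let $N_l$ be the number of steps with $\ell_t\ge l$. Every term of $P_l$ is non-negative by (F1), and $D_{\ell_t}(t)\ge\gamma$ by (F3). Thus
$$\gamma N_l\le P_l.\tag{5}$$

For $l<h$, we compare $P_l$ with $P_{l+1}$. An *$l$-block* is a maximal interval of steps with $\ell_t\le l$. There are at most $N_{l+1}+1$ such blocks. Outside them, $P_l$ and $P_{l+1}$ have the same terms. Over one block, the sum of $D_l-D_{l+1}$ is the decrease of $\log(V_l/V_{l+1})$. Hence (F2) gives
$$P_l\le P_{l+1}+2(N_{l+1}+1)\log R_l.\tag{6}$$

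We can sharpen this. For a block $I$, put $x_I=\sum_{t\in I}D_{l+1}(t)$ and $\Delta=\sum_{t\in I}\delta_t^2$. Let a prime denote a value just after the block. By (F1) and $V_l'\ge V_{l+1}'$,
$$\sum_{t\in I}D_l(t)=\log\Big(1+\frac{v_l^2\Delta}{V_l'}\Big)\le\log\Big(1+R_l^2\,\frac{v_{l+1}^2\Delta}{V_{l+1}'}\Big)=\log\big(1+R_l^2(\exp(x_I)-1)\big).$$
The right side equals $x_I+\phi(x_I)$, where
$$\phi(x)=\log\big(1+(R_l^2-1)(1-\exp(-x))\big).$$
The function $\phi$ is non-decreasing and concave on $[0,\infty)$, with $\phi(0)=0$. Therefore
$$\phi(x)\le\phi(x+\gamma)\le\frac{\phi(\gamma)}{\gamma}(x+\gamma)=(\Gamma_l-1)(x+\gamma).$$

Each of the $N_{l+1}$ steps outside the blocks contributes at least $\gamma$ to $P_{l+1}$, so $\sum_I(x_I+\gamma)\le P_{l+1}+\gamma$. Summing over the blocks gives
$$P_l+\gamma\le\Gamma_l\,(P_{l+1}+\gamma).\tag{7}$$
Since $N_1=k$, inequalities (5) and (7) yield
$$\gamma(k+1)\le\Gamma\,(X_k+\gamma),\tag{8}$$
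which is the theorem. ∎

### Proof of Lemma 2

(a) Order $B$ by layer. Let $\omega_1\ge\omega_2\ge\cdots$ be the corresponding values $v_{\ell(i)}$, and put $\Omega=\operatorname{diag}(\omega)$. Let $z$ be the coordinates of $e$ in the Gram–Schmidt basis of these rows. Then $\bar A_Be=Lz$ with $L$ lower triangular, and $V_1(e)=\|\Omega z\|^2$. The vector $y=\Omega Lz$ satisfies $\|y\|_\infty\le\kappa\|Ae\|_\infty$.

We use the standard device of writing a Schur multiplier as an average over signs. Take independent signs $\xi_j\in\{\pm1\}$ with $\mathbb E\xi_j=\omega_{j+1}/\omega_j$. Let $S$ be diagonal with $S_{ii}=\prod_{j<i}\xi_j$. For $i\ge j$ we have $\mathbb E[S_{ii}S_{jj}]=\omega_i/\omega_j$. Since $L^{-1}$ is lower triangular,
$$\Omega L^{-1}\Omega^{-1}=\mathbb E[SL^{-1}S].$$
Consequently,
$$\|\Omega z\|\le\mathbb E\|L^{-1}Sy\|\le\frac{\|y\|_\infty}{\sigma(\bar A_B,\infty)}.$$

(b) Every row in $H_l$ has norm at least $v_l/\kappa$. Hence $v_l^2E_l\le\kappa^2\|Ae\|_\infty^2/\sigma(\bar A_{H_l},\infty)^2$. Now use $V_1\le\sum_lv_l^2E_l$. ∎

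### Proof of (4)

Scan the rows by decreasing norm, keeping each row that is not in the span of those already kept. This gives a basis $B=(j_1,\dots,j_d)$. Put $v_l=w_{j_l}$, and let $\ell(i)$ be the least $l$ with $a_i\in\operatorname{span}(a_{j_1},\dots,a_{j_l})$. Any row heavier than $j_l$ has $\ell(i)<l$, so this is a layering. Lemma 2(a) allows $\mu=\sigma_*$.

The rows of layer 1 are parallel, so two consecutive steps cannot both use that layer. Thus $k\le2N_2+1$. By (5) and (7), $\tau(A)\le2\gamma^{-1}\prod_{l=2}^{d-1}\Gamma_l$. Finally, apply $\Gamma_l\le1+2\mu^{-2}\log R_l$ and the AM–GM inequality. ∎

## B Tightness

All our lower bounds come from one lemma. Take $m\ge2$ independent rows in a fixed order, with Gram–Schmidt basis $q_1,\dots,q_m$. Write
$$u_j=\sum_{i\le j}L_{ji}q_i=L_{jj}q_j+\sum_{i<j}\beta_{ji}u_i,$$
and define
$$\eta_j=\sum_{i<j}|\beta_{ji}|\frac{w_j}{w_i},\qquad J_l=\frac{w_l}{w_{l+1}}\,L_{ll}\,|L_{l+1,l}|.$$

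**Lemma 7.** *Suppose $\max_j\eta_j\le\eta\le1/2$ and $J_l\ge15$ for all $l<m$. Put $\hat\theta_j=-\log\big(1-L_{jj}^2/(1-\eta)\big)$ if $L_{jj}^2<1-\eta$, and $\hat\theta_j=\infty$ otherwise. If $\hat\theta_m<\infty$, then every run with $q_m^Te^0\ne0$ satisfies*
$$\liminf_{k\to\infty}\frac k{X_k}\ge\frac1{\hat\theta_m}\prod_{l=2}^{m-1}M_l,\qquad M_l=\max\Big\{1,\ \frac{\log(J_l/5)}{\hat\theta_l}\Big\}.$$

*Proof.* Let $r=Ae$, $\rho=\|r\|_\infty$ and $y_j=w_jL_{jj}\,q_j^Te$. Then $r_j-y_j=\sum_{i<j}\beta_{ji}(w_j/w_i)r_i$, so
$$|r_j-y_j|\le\eta\rho\quad\text{for all }j.\tag{9}$$
A step on row $j$ replaces $y_i$ by $y_i-(w_i/w_j)L_{ii}L_{ji}r_j$. It therefore leaves $y_i$ unchanged for $i>j$.

Since $|r_j|=\rho$ at such a step, (9) shows that $y_j$ is multiplied by $1-L_{jj}^2/(1+\xi)$ for some $|\xi|\le\eta$. The absolute value of this factor lies in $[\exp(-\hat\theta_j),1]$.

Let $n_j$ count the steps on row $j$ before time $k$. Only these steps for $j=m$ change $y_m$, and $\|e\|\ge|q_m^Te|$. So the run never terminates, and
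$$X_k\le2\hat\theta_mn_m+O(1).\tag{10}$$

Now let step $t$ use row $l+1$, and let $t'$ be the next step on a row with index greater than $l$. Just after step $t$,
$$|y_l|\ge\big(J_l-\tfrac32\big)\rho_t\ge0.9J_l\rho_t,\qquad|y_i|\le\tfrac32\rho_t\quad(i>l).$$
The values $y_i$ with $i>l$ do not change before step $t'$. Applying (9) to the row selected at $t'$ gives $\rho_{t'}\le3\rho_t$. Hence $|y_l|\le4.5\rho_t$ at time $t'$.

Thus $|y_l|$ falls by a factor of at least $J_l/5$ between these two steps. In that interval only steps on row $l$ change it, so there are at least $M_l$ of them. The intervals for different $t$ are disjoint, which gives $n_l\ge M_l(n_{l+1}-1)$. Combine this with $k\ge n_1+n_2\ge2n_2-1$ and (10). ∎

### A chain of triangles

Let $q_1,\dots,q_{2h}$ be the standard basis. Choose $s_p\in(0,1/2]$ with $R_ps_p\ge1000$ for $p<h$, and put $c_p=\sqrt{1-s_p^2}$. Define
$$u_1=q_1,\qquad u_{2p}=c_pu_{2p-1}+s_pq_{2p},\qquad u_{2p+1}=\frac{q_{2p}+q_{2p+1}}{\sqrt2},$$
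with norms $w_{2p-1}=v_p$ and $w_{2p}=v_p/40$. The orthogonality graph consists of the edge $\{1,2\}$ and the triangles $\{2p,2p+1,2p+2\}$.

To bound the conditioning, write $\bar A=MF$, where $F$ has rows $u_1,q_2,u_3,q_4,\dots$ and $M$ is block diagonal with blocks $\left(\begin{smallmatrix}1&0\\c_p&s_p\end{smallmatrix}\right)$. The only non-orthogonal pairs of rows in $F$ are $(q_{2p},u_{2p+1})$, so $\sigma(F,2)^2\ge1-1/\sqrt2$. Also $\sigma(M,2)^2=\min_p(1-c_p)\ge\min_ps_p^2/2$. Therefore
$$\sigma(\bar A,2)^2\ge\min_ps_p^2/7.\tag{11}$$

We next check the hypotheses of Lemma 7. Clearly $\eta_{2p}\le1/40$. Substituting $q_{2p}=(u_{2p}-c_pu_{2p-1})/s_p$ gives $\eta_{2p+1}\le40\sqrt2/(R_ps_p)<1/2$. Moreover,
$$J_{2p-1}\ge20c_p>15,\qquad J_{2p}=\frac{R_ps_p}{40\sqrt2}>15.$$
Take $\eta=1/2$. Then $\hat\theta_{2p}=-\log(1-2s_p^2)\le4s_p^2$, and the lemma gives
$$\tau(A)\ge\frac1{4s_h^2}\prod_{p=1}^{h-1}\frac{\log(R_ps_p/285)}{4s_p^2}.\tag{12}$$

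### Proof of Theorem 3

Write $F_p(t)=t^{-2}\log(1+t^2R_p^2)$. Note that $1\le F_p(\sigma)\le R_p^2$.

For the upper bound, apply Theorem 1 and Lemma 2(a) with $\mu=\sigma/40$. Their proofs are unchanged if some layers are empty. Each $\Gamma_p$ is at most $1601F_p(\sigma)$.

For the lower bound, put $s=\sqrt{14h}\,\sigma\le1/2$. Use the construction above with $s_h=s$ and $s_p=\max\{s,1000/R_p\}$ for $p<h$. By (11), $\bar\sigma^2\ge s^2/(14h)=\sigma^2$.

For $y\ge1000$ we have $\log(y/285)\ge\frac1{12}\log(1+y^2)$. So the $p$th factor in (12) is at least $F_p(s_p)/48$. If $s_p=s$, then $F_p(s_p)\ge F_p(\sigma)/(14h)$. Otherwise $F_p(s_p)\ge10^{-5}R_p^2\ge10^{-5}F_p(\sigma)$. ∎

## C Exact Asymptotics for Fixed Hyperplanes

For a given ordering, write $\theta_j=-\log(1-L_{jj}^2)$ and $z_j=q_j^Te$. Put $\lambda=\log R$. Implied constants depend only on $\bar A$.

### Lower bound

Fix a linked ordering, so that $\theta_j<\infty$ for $j\ge2$. Take $w_1=R$ and $w_j=(R/\lambda)^{(m-j)/(m-2)}$ for $j\ge2$. All consecutive ratios tend to infinity. Thus Lemma 7 applies for large $R$, with $\eta\to0$ and $\hat\theta_j\to\theta_j$.

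For $2\le l<m$ we have $\log J_l\sim\lambda/(m-2)$. The lemma gives
$$\tau^*(R)\ge(1-o(1))\Big(\frac\lambda{m-2}\Big)^{m-2}\prod_{j=2}^m\frac1{\theta_j}.$$

### Upper bound

Let $U=\limsup_{R\to\infty}\tau^*(R)/\lambda^{m-2}$. We may assume $U>0$. Choose a sequence of scalings, runs and times $k$ along which
$$R\to\infty,\qquad X_k\to\infty,\qquad \frac{k}{\lambda^{m-2}X_k}\to U.$$
After passing to a subsequence and relabelling, we have $w_1\ge\dots\ge w_m$ throughout.

Give each row its own layer, with $v_l=w_l$ and $\mu=\bar\sigma/2$. By (5) and (6),
$$P_l=O(\lambda^{m-l}X_k),\qquad N_l=O(\lambda^{m-l}X_k).\tag{13}$$
Let $n_l$ count the steps on row $l$. Along a further subsequence, the limits
$$\alpha_l=\lim\frac{\log R_l}\lambda,\qquad\nu_l=\lim\frac{n_l}{\lambda^{m-l}X_k}$$
exist, and $\sum_l\alpha_l\le1$. From (6) and (13),
$$\limsup\frac{P_l}{\lambda^{m-l}X_k}\le2\alpha_l\nu_{l+1}\qquad(l<m).\tag{14}$$

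*Step 1: non-degeneracy.* No row is selected twice in succession, so $k\le2N_2+1$ and $U\le2\nu_2$. By (5) and (14), $\gamma\nu_l\le2\alpha_l\nu_{l+1}$. Since $U>0$, all of $\nu_2,\dots,\nu_m$ and $\alpha_2,\dots,\alpha_{m-1}$ are positive.

We also have $L_{ll}<1$ for every $l\ge2$. Otherwise row $l$ is orthogonal to all earlier rows, so it occurs at most once in each $l$-block. This would give $n_l\le N_{l+1}+1$ and $\nu_l=0$. (Here $N_{m+1}=0$, and the whole run is one $m$-block.)

*Step 2: the effect of one step.* Consider a step on row $l\ge3$, of length $\delta=\rho/w_l$. Since $w_{l-1}^2E_{l-1}\le V_1\le\rho^2/\mu^2$ and $R_{l-1}\to\infty$, we have $\|\Pi_{l-1}e\|=o(\delta)$, uniformly over such steps. The same holds for a step on row 2 that directly follows a step on row 1, since then $\Pi_1e=0$.

At any of these steps, $u_l^Te=(1+o(1))L_{ll}z_l$. The step therefore multiplies $z_l$ by $1-L_{ll}^2+o(1)$. Also $\rho^2\le V_l\le\rho^2/\mu^2$ by (F1) and (F3). Hence $w_l^2z_l^2$ and $V_l$ agree up to constant factors at that time.

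*Step 3: counting.* Fix $l\ge2$ and an $l$-block. Step 2 applies to every step on row $l$ in the block, except possibly the first. Discard the first. Suppose $n'\ge1$ steps remain, the earliest at time $t$ and the latest at time $t'$. Within the block only row $l$ changes $z_l$, so
$$(n'-1)(2\theta_l+o(1))=\log\frac{(z_l^t)^2}{(z_l^{t'})^2}\le\log\frac{V_l^t}{V_l^{t'}}+O(1).\tag{15}$$
Summing over the blocks gives $(2\theta_l+o(1))\,n_l\le P_l+O(N_{l+1}+1)$.

Using $P_m=X_k$, (13) and (14), we get $\nu_m\le1/(2\theta_m)$ and $\nu_l\le\alpha_l\nu_{l+1}/\theta_l$. By AM–GM,
$$U\le2\nu_2\le\prod_{l=2}^{m-1}\alpha_l\prod_{l=2}^m\frac1{\theta_l}\le\frac1{(m-2)^{m-2}}\prod_{l=2}^m\frac1{\theta_l}.\tag{16}$$

*Step 4: the ordering may be taken to be linked.* Suppose $L_{l+1,l}=0$ for some $l\ge3$. Then row $l+1$ does not change $z_l$, so (15) holds on $(l+1)$-blocks. By (F2), its right side is at most $\log(V_{l+1}^t/V_{l+1}^{t'})+O(\lambda)$. Summing gives
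$$n_l=O\big(P_{l+1}+\lambda(N_{l+2}+1)\big)=o(\lambda^{m-l}X_k),$$
which contradicts $\nu_l>0$.

Next, $L_{21}\ne0$ because $L_{22}<1$. Finally, suppose $L_{32}=0$. Since $L_{33}<1$, the projection of $u_3$ onto $\operatorname{span}(u_1,u_2)$ is a non-zero multiple of $u_1$. Exchanging rows 1 and 2 then makes the $(3,2)$ entry non-zero. It preserves the diagonal and the other subdiagonal entries.

Thus the last product in (16) is at most $K$, which proves Theorem 4. ∎

### Existence of linked orderings

Suppose the graph is connected, and order the rows so that each initial segment is connected. If $Q_j$ is the Gram matrix of the first $j$ unit rows, then
$$(Q_{j+1}^{-1})_{j,j+1}=-\frac{L_{j+1,j}}{L_{jj}\,L_{j+1,j+1}^2}.$$
In the obtuse case, after changing signs, $I-Q_{j+1}$ is non-negative and irreducible. Its Perron root is less than 1 because $Q_{j+1}$ is positive definite. Hence $Q_{j+1}^{-1}=\sum_{t\ge0}(I-Q_{j+1})^t$ is entrywise positive, and the ordering is linked.

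Small negative edge entries give an obtuse example on any graph. The relevant cofactors are therefore non-zero polynomials in the edge entries, and they vanish only on a null set.

## D Stars of Clusters

We prove Theorem 5. Put $s=\sigma(A,\infty)/v$ and $\sigma_C=\sigma(\bar A_C,\infty)\le1$. A light step has $\delta_t\ge\rho_t/v\ge s\|e^t\|$. For such a step define $\chi_t=\delta_t^2/(s^2\|e^t\|^2)$. Since $\delta_t^2/\|e^t\|^2\le X_{t+1}-X_t$,
$$\chi_t\ge1,\qquad\sum_{t<k\ \text{light}}\chi_t\le X_k/s^2.\tag{17}$$

Fix a cluster $C$, and let $\Pi_C$ project onto its span. Cut the run at the light steps adjacent to $C$. Between two cuts only rows of $C$ change $\Pi_Ce$, and these steps form an MR run for $A_C$.

At a cut $t$, each $j\in C$ has $|u_j^Te^t|\le\rho_t/v\le\delta_t$. Hence
$$\|\Pi_Ce^{t+1}\|\le\delta_t/\sigma_C+\delta_t\le2\delta_t/\sigma_C.$$
If the following interval contains steps on $C$, let $t'$ be the last one before time $k$. Then
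$$\|\Pi_Ce^{t'}\|\ge\delta_{t'}\ge s\|e^{t'}\|/R.$$
By (8) applied to $A_C$, the number of steps on $C$ in this interval is at most
$$\Gamma_C+\tau_C\log\frac{\|\Pi_Ce^{t+1}\|^2}{\|\Pi_Ce^{t'}\|^2}\le T_C+\tau_C\log\chi_t+\tau_C(X_{t'}-X_t)\le\chi_tT_C+\tau_C(X_{t'}-X_t).$$
The last inequality uses $\tau_C\le T_C$ and $1+\log\chi_t\le\chi_t$. A cluster of one row is selected at most once per interval, so the bound holds for it too.

Before the first cut, the same argument bounds the count by $O(1)+\tau_CX_{t'}$, with a constant independent of $k$. For each $C$, the increments of $X$ over the intervals add up to at most $X_k$. Therefore
$$k\le\sum_{t<k\ \text{light}}\chi_t\Big(1+\sum_{C\sim i_t}T_C\Big)+X_k\sum_C\tau_C+O(1).$$
Apply (17) and divide by $X_k$. ∎

## E Forests and Cycles

We prove Theorem 6.

**(a)** This is the weighted $\ell_1$ argument of Frommer and Szyld (2023), expressed through $\bar\sigma$. Choose signs so that $Q=\bar A\bar A^T$ has non-positive off-diagonal entries. By the Neumann series, $p=Q^{-1}\mathbf 1$ is positive. The vector $e=\bar A^Tp$ satisfies $\bar Ae=\mathbf 1$, so $\mathbf 1^Tp=\|e\|^2\le\bar\sigma^{-2}$.

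Consider the norm $\Phi(e)=\sum_ip_i|u_i^Te|$ on the row space. A step of length $\delta$ on row $i$ lowers it by at least
$$\delta\Big(p_i-\sum_{j\ne i}|Q_{ij}|\,p_j\Big)=\delta\ge\frac{\|\bar Ae\|_\infty}R\ge\frac{\bar\sigma^2}R\,\Phi(e).$$
By equivalence of norms, $X_k\ge2k\bar\sigma^2/R-O(1)$.

**(b)** Fix $s\in(0,1/2]$ and let $m=2h$. Let $\bar A=L$ be lower bidiagonal, with $L_{11}=1$ and
$$(L_{2p,2p-1},\,L_{2p,2p})=\big(\sqrt{1-s^2},\ s\big),\qquad(L_{2p+1,2p},\,L_{2p+1,2p+1})=\big(s/4,\ \sqrt{1-s^2/16}\big).$$
The Gram matrix is tridiagonal, with $Q_{j,j+1}=L_{jj}L_{j+1,j}$. This entry lies in $[0.85,\sqrt{1-s^2}]$ for odd $j$, and equals $s^2/4$ for even $j$. Gershgorin's theorem gives $\sigma(\bar A,2)^2\ge s^2/4$.

Set $w_j/w_{j+1}=20$ for odd $j$ and $w_j/w_{j+1}=60/s^2$ for even $j$. Then every $J_j\ge15$. Since $L_{j,j-1}\le L_{j-1,j-1}$,
$$\eta_j=\frac{L_{j,j-1}}{L_{j-1,j-1}}\,\frac{w_j}{w_{j-1}}\,(1+\eta_{j-1})\le\frac{1+\eta_{j-1}}{20},$$
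so every $\eta_j\le1/19$.

Lemma 7 with $\eta=1/2$ gives $\tau(A)\ge(4s^2)^{-h}$, while $20^h\le R\le(1200/s^2)^h$. Choose $s$ so small that $1/(4s^2)\ge(1200/s^2)^{1-\varepsilon}$, and let $h\to\infty$.

**(c)** Use the chain of triangles from Appendix B, with $s_p=s$ and $R_p=1000/s$. By (11) and (12), $\sigma(\bar A,2)^2\ge s^2/7$ and $\tau(A)\ge(4s^2)^{-h}$, while $40^h\le R\le(1000/s)^h$. Choose $s$ so small that $1/(4s^2)\ge(1000/s)^{2-\varepsilon}$, and let $h\to\infty$. ∎

## F Approximate Rules, Coordinate Descent and Inequalities

**Approximate rules.** Only (F3) changes. It becomes $v_{\ell_t}^2\delta_t^2\ge(1-\epsilon)^2\mu^2V_{\ell_t}^t$.

**Coordinate descent.** Put $\rho_t=\|\nabla f(x^t)\|_\infty$ and $\delta_t^2=2(f(x^t)-f(x^{t+1}))$, and define
$$E_l(x)=2\Big(f(x)-\min_{\operatorname{supp}p\subseteq H_l}f(x+p)\Big).$$
A step on a coordinate in $H_l$ leaves this minimum unchanged, which gives (F1). The $E_l$ are non-negative and increase with $l$, which gives (F2).

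The Lipschitz condition gives $\delta_t^2\ge\rho_t^2/w_{i_t}^2$. Strong convexity gives
$$E_l(x^t)\le\frac1{\mu_L}\max_{i\in H_l}\frac{(\nabla_if(x^t))^2}{w_i^2}\le\frac{\kappa^2\rho_t^2}{\mu_Lv_l^2}.$$
So $V_1^t\le h\kappa^2\rho_t^2/\mu_L$, and (F3) follows. The proof of Theorem 1 now applies, with $E_h=2(f-f^*)$.

**Inequalities.** Let $S_l$ be the feasible set of the constraints in $H_l$, and put $E_l(x)=\operatorname{dist}(x,S_l)^2$. Let $\rho_t$ be the largest violation. Fact (F2) is unchanged, and Hoffman's bound gives (F3) as in Lemma 2(b).

A projection onto a convex set containing $S_l$ lowers $E_l$ by *at least* $\delta_t^2$ (see Leventhal and Lewis, 2010). This weaker form of (F1) suffices for (5) and (6). Together these give (7) with $\Gamma_l=1+2\gamma^{-1}\log R_l$. ∎

## References

S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:382–392, 1954.

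A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numer. Algorithms*, 92, 2023. arXiv:2209.03757.

C. S. Güntürk and N. T. Thao. Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. *Pure Appl. Funct. Anal.*, 8:519–532, 2023.

J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz–Motzkin. *SIAM J. Math. Data Sci.*, 3, 2021. arXiv:1912.03544.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Stand.*, 49:263–265, 1952.

D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 35:641–654, 2010.

J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.

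J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.

S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.
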